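# Certainty Equivalence is Efficient Even When the System is Not Linear

Claude

*Autonomous unpublished manuscript*

## Abstract

We analyze the certainty equivalent controller of a linear model when the system it runs on is only approximately linear. Mania, Tu, and Recht proved that its sub-optimality gap is quadratic in the model error $\varepsilon$, provided the true system is linear, time invariant, and of known order. We remove these three hypotheses, in both the fully observed (LQR) and the partially observed (LQG) setting. The true system may be nonlinear and time varying, may have memory, and may be discontinuous in the state. The benchmark is the best nonlinear policy that knows this system. For LQR we determine the worst-case gap up to universal constants. Relative to the nominal cost it is $\min\{\delta,\, m\operatorname{tr}(P)\,\delta^2\}$, where $P$ solves the Riccati equation of the model, $\delta=\|P\|\varepsilon$, and $m$ is the memory of the error. For Lipschitz errors it is $\delta^2$, whatever the dimension and memory. No policy, adaptive or not, has a better guarantee. Our analysis replaces perturbation bounds for Riccati equations by perturbation bounds for Gaussian measures.

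## 1 Introduction

A common way to control an unknown system is to fit a linear model and deploy the controller that is optimal for the fit. Mania, Tu, and Recht [16] gave a quantitative reason for the success of this practice: an error $\varepsilon$ in the parameters costs only $\mathcal O(\varepsilon^2)$ in performance. Their theorem and its refinements [18, 21] compare two Riccati equations, one for the model and one for the true system. A system with friction, drifting parameters, or a slightly nonlinear sensor has no Riccati equation. If it is partially observed, it need not obey a separation principle either. Standard robustness arguments then give a gap that is only linear in $\varepsilon$.

We prove that the fast rate persists for such systems, with no change to the controller. The rate depends on the regularity of the model error as follows.

- If the error is Lipschitz in the state and the input, the relative gap is $\mathcal O(\varepsilon^2)$, with no dependence on dimension or memory.
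- If the error is Lipschitz in the input and merely measurable in the state, the gap is still $\mathcal O(\varepsilon^2)$. The constant grows by a factor of memory times dimension, and this factor is necessary.
- If the error has no regularity in the input, the gap can be of order $\varepsilon$.

The upper bounds hold for both LQR and LQG. We know of no earlier quadratic guarantee for discontinuous errors, nor of a non-asymptotic one against all output feedback policies of a nonlinear system.

Section 2 contains the LQR results and compares them with existing guarantees. Section 3 treats LQG. Both rely on inequalities for perturbed Gaussian measures, which are proved in Section 4. Section 5 reviews earlier work and Section 6 lists open questions. The lower bounds and the LQG theorems are proved in the appendices.

## 2 Main Results for Misspecified LQR

We are given a model $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times d_u}$ and cost matrices $Q,R$. Write $s_t=(x_t,u_t)$. The true system is

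$$x_{t+1}=Ax_t+Bu_t+f_t(s_0,\dots,s_t)+w_t,\qquad x_0=0,\tag{1}$$

where the $w_t\sim\mathcal N(0,\sigma_w^2I)$ are independent and $\sigma_w>0$. The measurable maps $f_t$ are unknown, and we call $f$ the *residual*. A policy $\pi$ selects $u_t$ as a measurable function of $x_0,\dots,x_t$. Its cost is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[x_t^\top Qx_t+u_t^\top Ru_t\big].$$

We set $J_\star=\inf_\pi J(\pi)$. The infimum includes policies designed with full knowledge of $f$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathcal O(1)$ for a universal constant.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succeq I$, and $R\succeq I$.

For positive definite costs the last two conditions are a choice of scale. Let $P$ be the stabilizing solution of the Riccati equation of the *model*:

$$P=Q+A^\top PA-K^\top SK,\qquad S=R+B^\top PB,\qquad K=-S^{-1}B^\top PA.$$

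The certainty equivalent controller is $u_t=Kx_t$. Its cost on the model is $J_0=\sigma_w^2\operatorname{tr}(P)$, and $\widehat J$ denotes its cost on the true system (1). Throughout,

$$p=\|P\|,\qquad\delta=p\,\varepsilon.$$

Our main hypothesis bounds the size of the residual and its sensitivity to the input. It requires no continuity in the state or in time.

**Assumption 2.** The map $f_t$ depends only on $s_{t-m+1},\dots,s_t$, where $s_j=0$ for $j<0$. There are weights $\alpha_0,\dots,\alpha_{m-1}\ge0$ with sum one such that, for all sequences $x,u,u'$ and all $t,T$:

(a) $\;|f_t(x,u)|^2\le\varepsilon^2\big(J_0+\sum_j\alpha_j|s_{t-j}|^2\big)$;

(b) $\;\sum_{t<T}|f_t(x,u)-f_t(x,u')|^2\le\varepsilon^2\sum_{t<T}|u_t-u_t'|^2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\delta\le1/9$. Then $\widehat J\le2J_0$ and*

$$\widehat J-J_\star\le\mathcal O(1)\,J_0\,\min\big\{\delta,\;m\operatorname{tr}(P)\,\delta^2\big\}.$$

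The factor $m\operatorname{tr}(P)$ disappears when the residual is also Lipschitz in the state. The memory may then be infinite.

**Assumption 3.** We have $f_t(0)=0$, and $\sum_{t<T}|f_t(s)-f_t(s')|^2\le\varepsilon^2\sum_{t<T}|s_t-s'_t|^2$ for all $s,s'$ and $T$.

**Theorem 2.** *Suppose Assumptions 1 and 3 hold and $\delta<1/2$. Then*

$$\widehat J\le\frac{J_0}{1-2\delta}\qquad\text{and}\qquad\widehat J\le\frac{J_\star}{1-4\delta^2}.$$

Both gaps are optimal up to universal constants, and Assumption 2(b) cannot be dropped. The next theorem is proved in Appendix A.

**Theorem 3.** *Let $n\ge2$, $m\ge1$, $p\ge2$, $0<\delta\le1/9$, $Q=I$, $R=I$, and $\sigma_w=1$. In each case below there is a stabilizable model with $n$ states, $\|P\|=p$, and $\operatorname{tr}(P)\ge np/2$, such that for every policy $\pi$ some residual has the stated properties. Here $c>0$ is universal.*

1. *It satisfies Assumption 2, and $J(\pi)-J_\star\ge c\,J_0\min\{\delta,\,m\operatorname{tr}(P)\delta^2\}$.*
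2. *It satisfies Assumption 2(a) with memory one, and $J(\pi)-J_\star\ge\delta J_0/16$.*
3. *It satisfies Assumption 3, and $J(\pi)-J_\star\ge\delta^2J_0/5$.*

We illustrate the upper bounds in three cases.

**Case: state dependent coefficients.** Let $x_{t+1}=A_t(x_t)x_t+B_t(x_t)u_t+w_t$, where $A_t(\cdot)$ and $B_t(\cdot)$ are any measurable functions with $\|[A_t(x)-A,\;B_t(x)-B]\|\le\varepsilon\le 1/(9p)$. This covers piecewise linear systems with arbitrary switching surfaces. Theorem 1 with $m=1$ gives

$$\widehat J-J_\star\le\mathcal O(1)\,\sigma_w^2\operatorname{tr}(P)^2\|P\|^2\varepsilon^2.$$

The same bound holds for bounded terms such as dry friction, $f_t=-\varepsilon\sigma_w\operatorname{sign}(x_t)$.

**Case: unmodeled dynamics.** Let $f$ be the output of a causal system that is driven by $(x,u)$, maps zero to zero, and has incremental $\ell_2$ gain at most $\varepsilon$. This system may be nonlinear and infinite dimensional. Theorem 2 applies.

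**Case: a linear time invariant system.** Here Theorem 2 can be restated in terms of the true parameters.

**Corollary 1.** *Let $Q,R\succeq I$, and let the true system be a stabilizable pair $(A_\star,B_\star)$ with Riccati solution $P_\star$. Suppose $\|A-A_\star\|$ and $\|B-B_\star\|$ are at most $\varepsilon\le1/(12\|P_\star\|)$. Then $(A,B)$ is stabilizable and*

$$\widehat J-J_\star\le21\,\sigma_w^2\,\min\big\{\operatorname{tr}(P_\star),\;d_u\|P_\star\|^3\big\}\,\|P_\star\|^2\varepsilon^2.$$

### 2.1 Comparison to Theorem 2 of Mania et al. and its refinements

The results of [16, 18, 21] concern only the last of these cases. Our main improvement is the passage to the system (1) and to nonlinear competitors, but the constants improve as well.

Mania et al. bound the gap by $\mathcal O(1)\sigma_w^2d_u\Gamma_\star^{15}\varepsilon^2$, with $\Gamma_\star\ge\|P_\star\|$, times factors of size at least one that measure controllability, transient response, and conditioning. They also require this bound to be below $\sigma_w^2$. With the normalization $Q,R\succeq I$, Corollary 1 implies their theorem up to the universal constant.

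Simchowitz and Foster [21] removed controllability. For $\sigma_w=1$ they obtained the gap $142\|P_\star\|^8(\|A-A_\star\|_F^2+\|B-B_\star\|_F^2)$ when $\varepsilon\le1/(54\|P_\star\|^5)$. Perdomo et al. [18] proved a bound in a weighted Frobenius norm for $\varepsilon\le1/(229\|P_\star\|^3)$. Corollary 1 lowers the exponent in the radius to one. For errors with squared Frobenius norm of order $n\varepsilon^2$, it lowers the exponent in the gap from eight to three. For errors of low rank the Frobenius bounds can be smaller.

### 2.2 Proof of Theorem 1

The residual changes the cost of a policy at first order in $\varepsilon$. We show that this change is nearly the same for all competitive policies.

Fix a horizon $T$. Write $\overline{\mathbb E}\,a_t=\frac1T\sum_{t<T}\mathbb E\,a_t$ and $\|a\|_T^2=\overline{\mathbb E}|a_t|^2$. To a trajectory we attach a cost and a deviation from certainty equivalence:

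$$V=\overline{\mathbb E}\big[x_t^\top Qx_t+u_t^\top Ru_t\big]+\tfrac1T\,\mathbb E\,x_T^\top Px_T,\qquad\nu_t=S^{1/2}(u_t-Kx_t).$$

Let $\widehat V$ be the value of $V$ for the certainty equivalent controller on (1). It is finite because $f$ grows at most linearly. Put $A_K=A+BK$. From $P\succeq I$, $S\succeq I+B^\top B$, and $A_K^\top PA_K\preceq P$ we get

$$\|s\|_T^2\le V,\qquad\overline{\mathbb E}|x_{t+1}|^2\le V,\qquad|u_t-Kx_t|^2+|B(u_t-Kx_t)|^2\le|\nu_t|^2,\qquad\|PA_K\|\le p.\tag{2}$$

We begin with two elementary lemmas.

**Lemma 1.** *A square integrable trajectory of (1), started from any fixed $x_0$, satisfies*

$$V=\tfrac1Tx_0^\top Px_0+J_0+\|\nu\|_T^2+\overline{\mathbb E}\,f_t^\top P(2x_{t+1}-f_t).$$

*For a trajectory with no noise term the identity holds without $J_0$.*

*Proof.* The Riccati equation gives the usual completion of squares,

$$x^\top Qx+u^\top Ru+(Ax+Bu)^\top P(Ax+Bu)=x^\top Px+(u-Kx)^\top S(u-Kx).\tag{3}$$

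Substitute $Ax_t+Bu_t=x_{t+1}-f_t-w_t$ and sum over $t$. Then take expectations, using that $w_t$ is centered and independent of $(s_t,f_t)$. ∎

**Lemma 2.** *Let $\pi$ be a policy with $\sup_T\|x\|_T<\infty$. If $a>0$ and $a\widehat V\le V+b+o(1)$ as $T\to\infty$, then $a\widehat J\le J(\pi)+b$.*

*Proof.* Some integer $T'\in[T,T+\sqrt T]$ has $\mathbb E|x_{T'}|^2=O(\sqrt T)$. At horizon $T'$ we therefore have $V\le J(\pi)+o(1)$. The average cost of the certainty equivalent controller over the first $T$ steps is at most $T'/T$ times $\widehat V$ at horizon $T'$. Let $T\to\infty$. ∎

Since $Q\succeq I$, Lemma 2 applies to every policy of finite cost. It remains to bound $\widehat V-V$ uniformly in $T$.

**The slow rate.** Assumption 2(a) gives $\|f\|_T^2\le\varepsilon^2(J_0+V)$. By Lemma 1 and (2),

$$\big|V-J_0-\|\nu\|_T^2\big|\le p\|f\|_T\big(2\sqrt V+\|f\|_T\big)\le3\delta(J_0+V).$$

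For $\nu=0$ this yields $\widehat V\le2J_0$, and hence $\widehat J\le2J_0$. So we need only consider policies with $V\le2J_0$, a class that includes the certainty equivalent controller. For these,

$$\|f\|_T\le\varepsilon\sqrt{3J_0},\qquad\widehat V-V\le18\,\delta J_0.\tag{4}$$

**The first order term.** Put $\rho=\|\nu\|_T+\delta\sqrt{J_0}$ and define

$$\phi_t(x)=2f_t(x,Kx)^\top PA_Kx_t.$$

This is a function of $x_{t-m+1},\dots,x_t$, and it is the same function for all policies. The last term in Lemma 1 equals

$$\overline{\mathbb E}\Big[\phi_t(x)+2f_t^\top PB(u_t-Kx_t)+2\big(f_t-f_t(x,Kx)\big)^\top PA_Kx_t+f_t^\top Pf_t\Big].$$

Assumption 2(b) gives $\|f-f(x,Kx)\|_T\le\varepsilon\|\nu\|_T$. Using (2), (4), and Cauchy–Schwarz, we find

$$\big|V-J_0-\|\nu\|_T^2-\overline{\mathbb E}\,\phi_t(x)\big|\le7\delta\sqrt{J_0}\,\rho.\tag{5}$$

**Comparison with the model.** Let $x^\circ_{t+1}=A_Kx_t^\circ+w_t$, $x^\circ_0=0$, and $u_t^\circ=Kx_t^\circ$. Because $\phi_t$ may be discontinuous, we compare the laws of $x$ and $x^\circ$.

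The difference $\tilde s=s-s^\circ$ satisfies $\tilde x_{t+1}=A\tilde x_t+B\tilde u_t+f_t$ and has the same deviation $\nu$ as $s$. By Lemma 1 its cost obeys $\tilde V\le\|\nu\|_T^2+2p\|f\|_T\tilde V^{1/2}$. Hence

$$\|\tilde x\|_T\le\tilde V^{1/2}\le\|\nu\|_T+2p\|f\|_T\le4\rho.$$

Moreover, $x_{t+1}=A_Kx_t+b_t+w_t$ with $b_t=B(u_t-Kx_t)+f_t$, and $\|b\|_T\le2\rho$.

Let $k=\max\{t-m+1,0\}$. Let $D_t$ be the relative entropy of the law of $(x_k,\dots,x_t)$ with respect to that of $(x_k^\circ,\dots,x_t^\circ)$. If $k\ge1$, then given $w_0,\dots,w_{k-2}$ the vectors $x_k$ and $x_k^\circ$ are Gaussian with covariance $\sigma_w^2I$, and their means differ by $\tilde x_k$. If $k=0$ they coincide. Given $x_k,\dots,x_j$, the law of $x_{j+1}$ is a mixture of the laws $\mathcal N(A_Kx_j+b_j,\sigma_w^2I)$, whereas the model has the transition $\mathcal N(A_Kx_j,\sigma_w^2I)$. The chain rule and joint convexity of relative entropy give

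$$D_t\le\frac1{2\sigma_w^2}\Big(\mathbb E|\tilde x_k|^2+\sum_{j=k}^{t-1}\mathbb E|b_j|^2\Big),\qquad\text{so}\qquad\frac1T\sum_{t<T}D_t\le\frac{10\,m\rho^2}{\sigma_w^2}.$$

By Assumption 2(a) and (2), $|\phi_t|\le\delta(J_0+q_t)$, where

$$q_t(x)=|x_t|^2+\sum_j\alpha_j\big(|x_{t-j}|^2+|Kx_{t-j}|^2\big).$$

The covariance of $x_t^\circ$ increases to its stationary value, so $\mathbb E\,q_t(x^\circ)\le2J_0$. Proposition 1 of Section 4 now gives

$$|\mathbb E\phi_t(x)-\mathbb E\phi_t(x^\circ)|\le\mathcal O(1)\,\delta J_0\big(\sqrt{D_t}+D_t\big).$$

Average over $t$, use concavity of the square root, and combine with (5). With $N=m\operatorname{tr}(P)=mJ_0/\sigma_w^2\ge1$ and a universal constant $c_1$, we obtain

$$\big|V-V_1-\|\nu\|_T^2\big|\le c_1\big(\delta\sqrt{NJ_0}\,\rho+\delta N\rho^2\big).\tag{6}$$

Here $V_1=J_0+\overline{\mathbb E}\,\phi_t(x^\circ)$ does not depend on the policy.

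**The fast rate.** If $c_1\delta N>1/4$, then (4) already gives $\widehat V-V\le72c_1N\delta^2J_0$. Otherwise the right side of (6) is at most

$$\tfrac12\rho^2+c_1^2N\delta^2J_0\le\|\nu\|_T^2+(1+c_1^2)N\delta^2J_0.$$

Thus $V\ge V_1-(1+c_1^2)N\delta^2J_0$. The case $\nu=0$ gives $\widehat V\le V_1+(1+c_1^2)N\delta^2J_0$. Together with (4) and Lemma 2, this proves Theorem 1. ∎

### 2.3 Proof of Theorem 2 and Corollary 1

Let $s^c$ be the certainty equivalent trajectory of (1), with residual $f^c$. Since $\|f^c\|_T\le\varepsilon\widehat V^{1/2}$, Lemma 1 gives

$$(1-2\delta)\widehat V\le\tfrac1Tx_0^\top Px_0+J_0.\tag{7}$$

Run another policy on the same noise. Put $\tilde s=s-s^c$ and $\tilde f=f-f^c$, and let $\tilde V$ be the cost of $\tilde s$. Then $V=\widehat V+2X+\tilde V$, where $X$ is the bilinear form of the cost evaluated at $(s^c,\tilde s)$. Polarizing (3) and using $u_t^c=Kx_t^c$, we get

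$$(x^c_t)^\top Q\tilde x_t+(u_t^c)^\top R\tilde u_t=(x_t^c)^\top P\tilde x_t-(A_Kx_t^c)^\top P(\tilde x_{t+1}-\tilde f_t).$$

We have $\tilde x_0=0$, and $w_t$ is independent of $\tilde x_{t+1}$. Summing over $t$ therefore gives

$$X=\overline{\mathbb E}\big[(f_t^c)^\top P\tilde x_{t+1}+(A_Kx_t^c)^\top P\tilde f_t\big].$$

By (2) and Assumption 3, $|X|\le2\delta(\widehat V\tilde V)^{1/2}$. Hence

$$V\ge\widehat V-4\delta(\widehat V\tilde V)^{1/2}+\tilde V\ge(1-4\delta^2)\widehat V.\tag{8}$$

Theorem 2 follows from (7), (8), and Lemma 2. ∎

For the corollary, note that (7) and (8) hold for any $x_0$, and also without noise. The residual is now $\sqrt2\varepsilon$-Lipschitz. Put $\kappa=2\sqrt2\|P_\star\|\varepsilon\le1/4$.

Apply (7) without noise and with the two systems exchanged. The optimal gain $K_\star$ of the true system has total cost at most $x_0^\top P_\star x_0/(1-\kappa)$ on $(A,B)$. So $(A,B)$ is stabilizable and $p\le\|P_\star\|/(1-\kappa)$.

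Next apply (8) without noise, with competitor $K_\star$ and $2\delta\le\kappa/(1-\kappa)$, and let $T\to\infty$. The cost matrix $P_K$ of $K$ on the true system satisfies

$$P_K-P_\star\preceq\frac{\kappa^2}{1-2\kappa}P_\star\preceq2\kappa^2P_\star.$$

Since $\widehat J-J_\star=\sigma_w^2\operatorname{tr}(P_K-P_\star)$, this proves the first bound.

Finally, (3) for the true system gives $P_K-P_\star=\sum_{k\ge0}(M^k)^\top EM^k$, where

$$M=A_\star+B_\star K,\qquad E=(K-K_\star)^\top(R+B_\star^\top P_\star B_\star)(K-K_\star).$$

The matrix $E$ has rank at most $d_u$, and $E\preceq P_K-P_\star\preceq2\kappa^2P_\star$. From $M^\top P_KM\preceq P_K-I$ we get $\|M^k\|^2\le\|P_K\|(1-1/\|P_K\|)^k$. Therefore

$$\operatorname{tr}(P_K-P_\star)\le2\kappa^2d_u\|P_\star\|\|P_K\|^2\le21\,d_u\|P_\star\|^5\varepsilon^2.\qquad∎$$

## 3 Main Results for Misspecified LQG

We now hide the state and allow errors in the sensor as well:

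$$x_{t+1}=Ax_t+Bu_t+f_t+w_t,\qquad y_t=Cx_t+g_t+v_t.$$

The noises $w_t\sim\mathcal N(0,\sigma_w^2I)$ and $v_t\sim\mathcal N(0,\sigma_v^2I)$ are independent, with $\sigma_w,\sigma_v>0$. Both $f_t$ and $g_t$ are measurable functions of $s_0,\dots,s_t$. As in [16], the stage cost is $y_t^\top Qy_t+u_t^\top Ru_t$ and $u_t$ may depend on $y_0,\dots,y_{t-1}$. The benchmark $J_\star$ is the infimum over all such measurable policies.

Throughout this section Assumption 1 holds and $(C,A)$ is detectable. Define $P,S,K$ as before, with $C^\top QC$ in place of $Q$. Let $\Sigma$ be the stationary prediction error covariance of the model, and put $\Omega=C\Sigma C^\top+\sigma_v^2I$ and $L=A\Sigma C^\top\Omega^{-1}$. We take $x_0\sim\mathcal N(0,\Sigma)$, independent of the noise. The Kalman filter of the model is

$$\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad\hat x_0=0.$$

The certainty equivalent controller is $u_t=K\hat x_t$, and its true cost is $\widehat J$.

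This filter can be run alongside any policy. Define

$$\nu_t=S^{1/2}(u_t-K\hat x_t),\qquad\xi_t=\Big(\frac{w_t}{\sigma_w},\frac{v_t}{\sigma_v}\Big),\qquad d_t=\Big(\frac{f_t}{\sigma_w},\frac{g_t}{\sigma_v}\Big),\qquad\eta_t=\xi_t+d_t.$$

Plant and filter then form a stable linear system, which we call the *nominal loop*. Its inputs are $(\eta,\nu)$, its state is $\chi=(x,\hat x)$, and its outputs are $s=(x,u)$ and $z=(Q^{1/2}y,R^{1/2}u)$. Our bounds use the following quantities, all computable from the model:

- $\gamma_z,\gamma_s,\gamma_\chi$ are the $\mathcal H_\infty$ norms from $\eta$ to $z,s,\chi$, and $h$ is the $\mathcal H_\infty$ norm from $\nu$ to $s$.
- $J_0$ and $M_0$ are the stationary values of $\mathbb E|z_t|^2$ and $\mathbb E|s_t|^2$ when $\eta=\xi$ and $\nu=0$.
- $Y$ is the observability Gramian of the nominal loop for the output $z$.

Let $\Gamma=1+\max\{\gamma_z,\gamma_s,\gamma_\chi,h,\|Y\|,(1+\|A\|)/\sigma_w,\|C\|/\sigma_v\}$. The next two theorems are the counterparts of Theorems 1 and 2.

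**Theorem 4.** *There is a universal constant $c$ with the following property. Suppose $d$ satisfies Assumption 2, with $M_0$ in place of $J_0$, and $\varepsilon\le(c\Gamma^c)^{-1}$. Then $\widehat J<\infty$ and*

$$\widehat J-J_\star\le c\,\Gamma^c\,M_0\min\{\varepsilon,\;mM_0\,\varepsilon^2\}.$$

**Theorem 5.** *Suppose $d$ satisfies Assumption 3 and $\varepsilon\gamma_s<1$. Put $\bar\varepsilon=\varepsilon/(1-\varepsilon\gamma_s)$. Then $\widehat J<\infty$ and*

$$\widehat J-J_\star\le6\gamma_z^2\Big(h\sqrt{J_0}+(1+\gamma_zh\bar\varepsilon)\sqrt{M_0}\Big)^2\,\bar\varepsilon^{\,2}.$$

Both are proved in Appendix B. The new difficulty is that the residual leaks information about the hidden state. A competitor can use the exact nonlinear filter, and can steer toward regions where the sensor is more informative. The theorems show that all such strategies together gain only $\mathcal O(\varepsilon^2)$.

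We add three comments. First, the condition $\varepsilon\gamma_s<1$ is the small gain condition, and beyond it a linear residual can destabilize the loop [24, Chapter 9]. Theorem 5 thus holds on the entire range of robust stability. Second, the factor $mM_0$ in Theorem 4 is necessary, as shown in Appendix A. Third, the LQG theorems of [16] concern residuals that are constant linear maps, and they allow an observer gain within $O(\varepsilon)$ of $L$. The quadratic rate of Theorem 5 extends to such gains, as shown in Appendix B.2.

## 4 Gaussian Perturbation Theory

Write $D(\mu\|\mu_0)$ for relative entropy. We use two standard facts [7]. The first is the Donsker–Varadhan inequality: for $\mu$-integrable $F$,

$$\mathbb E_\mu F\le D(\mu\|\mu_0)+\log\mathbb E_{\mu_0}e^F.\tag{9}$$

The second concerns finitely many independent standard Gaussian vectors $\xi_j$. If each $a_j$ is a function of $(\xi_i)_{i<j}$, then

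$$D\big(\operatorname{law}(\xi+a)\,\|\,\operatorname{law}(\xi)\big)\le\tfrac12\,\mathbb E|a|^2.\tag{10}$$

Indeed, given the earlier blocks of $\xi+a$, the law of $\xi_j+a_j$ is a mixture of the laws $\mathcal N(a_j,I)$. So (10) follows from convexity and the chain rule.

Our first proposition handles discontinuity. It is a weighted Pinsker inequality of the kind proved by Bolley and Villani [2], and we include a proof of the form we need.

**Proposition 1.** *Let $\mu_0$ be a centered Gaussian law and $q$ a nonnegative quadratic form. Let $b>0$ satisfy $b\ge\mathbb E_{\mu_0}q$, and let $\phi$ be measurable with $|\phi|\le b+q$. If $\mu$ has finite second moments and $D=D(\mu\|\mu_0)$, then*

$$|\mathbb E_\mu\phi-\mathbb E_{\mu_0}\phi|\le\mathcal O(1)\,b\,(\sqrt D+D).$$

The second handles partial observation. In a Gaussian model, the estimation error is orthogonal to every function of the past innovations. The proposition bounds the failure of this orthogonality under a perturbed law, with no dependence on the horizon.

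**Proposition 2.** *Let $U_t,Z_t$, for $0\le t<T$, be matrices such that the rows of $U_0,\dots,U_{T-1}$ together are orthonormal and $U_jZ_t=0$ for $j<t$. For measurable maps $\psi_t$, put*

$$a(\eta)=\sum_{t<T}Z_t\,\psi_t(U_0\eta,\dots,U_{t-1}\eta).$$

*If $\eta$ and $a(\eta)$ are square integrable under $\mu$ and $D=D(\mu\|\mathcal N(0,I))<\infty$, then*

$$\big(\mathbb E_\mu\,\eta^\top a\big)^2\le2D\;\mathbb E_\mu|a|^2.$$

### 4.1 Proof of Proposition 1

Scale so that $b=1$. Under $\mu_0$, the form $q$ is distributed as $\sum_i\lambda_i\zeta_i^2$, with standard normal $\zeta_i$, $\lambda_i\ge0$, and $\sum_i\lambda_i\le1$. Jensen's inequality gives $\mathbb E_{\mu_0}e^{q/4}\le\sqrt2$.

The function $\psi=\phi-\mathbb E_{\mu_0}\phi$ satisfies $|\psi|\le3+q$. So for $|\lambda|\le1/8$,

$$\mathbb E_{\mu_0}e^{\lambda\psi}\le1+\tfrac{\lambda^2}2\,\mathbb E_{\mu_0}\big[\psi^2e^{|\psi|/8}\big]\le1+\mathcal O(1)\lambda^2.$$

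By (9), $\lambda\,\mathbb E_\mu\psi\le D+\mathcal O(1)\lambda^2$. Take $\lambda=\pm\min\{\sqrt D,1/8\}$. The case $D=0$ is trivial. ∎

### 4.2 Proof of Proposition 2

Complete the rows to an orthonormal basis with a block $U_T$. For $0\le j\le T$ put $r_j=U_j\eta$ and $a_j=U_ja$. By hypothesis, $a_j$ involves only the terms with $t\le j$, so it is a function of $r_0,\dots,r_{j-1}$.

Under $\mathcal N(0,I)$ the $r_j$ are independent standard Gaussian vectors. Integrating out $r_T,r_{T-1},\dots,r_0$ in turn gives, for every real $\lambda$,

$$\mathbb E\exp\Big(\lambda\eta^\top a-\tfrac{\lambda^2}2|a|^2\Big)=\mathbb E\prod_{j\le T}\exp\Big(\lambda r_j^\top a_j-\tfrac{\lambda^2}2|a_j|^2\Big)=1.$$

By (9), $\lambda\,\mathbb E_\mu\eta^\top a-\frac{\lambda^2}2\mathbb E_\mu|a|^2\le D$. Optimize over $\lambda$. ∎

## 5 Related Work

For linear systems, Dean et al. [8] obtained a gap linear in $\varepsilon$ by robust synthesis, and Mania et al. [16] obtained the quadratic gap. The refinements [18, 21] were discussed in Section 2.1. Du et al. [9] extended the analysis to Markov jump systems, and Newton et al. [17] recently gave Riccati perturbation bounds in the frequency domain. Our Lemma 1 is a version, with a residual, of the cost difference identity used by Fazel et al. [10].

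For LQG, Zheng et al. [23] gave a robust controller whose gap is linear in the transfer function error. Lee et al. [13] proved statistical lower bounds that certainty equivalence attains asymptotically. In both papers the true system is linear.

The second order optimality of a nominal controller under a fixed *smooth* perturbation is a classical asymptotic principle; see Kokotović and Cruz [12] and Bensoussan [1]. Theorem 2 makes it explicit and uniform over Lipschitz residuals. Its mechanism, a Lipschitz perturbation of an objective with quadratic growth, is standard in optimization [3]. That mechanism alone covers neither discontinuous residuals nor the information leaked under partial observation. Wagenmaker et al. [22] prove quadratic rates for smooth parametric nonlinear models, relative to a parametric class of policies.

Several works study small nonlinear residuals with other goals. Qu et al. [20] and Han et al. [11] analyze policy gradient over parametric classes. Li et al. [14] bound competitive ratios under Lipschitz residuals, and Chen et al. [6] bound the $\ell_2$ gain under misspecification. Lin et al. [15] consider deterministic systems with a size bound on the residual and obtain cost deviations of first order. Part 2 of Theorem 3 shows that, in our setting, a size bound alone can give no more. Bozkurt et al. [4, 5] give general bounds for approximate models and for certainty equivalence under partial observation. For Lipschitz problems these are of first order in the model or estimation error.

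Viewing a residual as a change of the noise law with small relative entropy is an idea from robust control, developed by Petersen, James, and Dupuis [19] to bound worst-case cost. We use it to bound the cost of an informed competitor from below. Writing a policy as the nominal controller plus a function of the innovations is the observer form of the Youla parameterization [24].

## 6 Conclusion

The fast rate of certainty equivalence does not require a linear true system. With Gaussian noise, a small residual of finite memory needs regularity only in the input. For LQR the resulting guarantees are minimax optimal up to universal constants. For LQG we have not optimized the dependence on $\Gamma$, and the sharp dependence is open. It would also be useful to know which non-Gaussian noise laws smooth the dynamics enough for Theorem 1 to hold.

## Appendix A. Proof of Theorem 3

Put $a=\sqrt{1-1/p}$ and $\varepsilon=\delta/p$. Then $2a-\varepsilon\ge1$ and $a>\varepsilon$.

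For parts 1 and 2, split the state as $(\zeta,x')\in\mathbb R\times\mathbb R^{n-1}$, and take $A=\operatorname{diag}(0,aI)$ and $B=(1,0,\dots,0)^\top$. Then $P=\operatorname{diag}(1,pI)$ and $J_0=\operatorname{tr}(P)\le2(n-1)p$. The residual is

$$f_t=(0,\,-\varepsilon I_tx'_t),\qquad I_t\in\{0,1\}.$$

The switch $I_t$ is constant on the blocks $km\le t<(k+1)m$ and is zero on block $k=0$. Turning it on adds damping to $x'$.

**The value of the switch.** Suppose the switches on the blocks $k\ge1$ are i.i.d. Bernoulli($q$) and independent of the noise driving $x'$. Let $W(q)=\limsup_T\overline{\mathbb E}|x'_t|^2$. We claim that

$$W(\tfrac12)-W(q)\ge(q-\tfrac12)\,\delta J_0/8\qquad\text{for }q\ge\tfrac12.\tag{11}$$

Given the switches, each coordinate of $x'_t$ has variance $\tau_t$, where $\tau_{t+1}=(a-\varepsilon I_t)^2\tau_t+1$. Couple switches $I\le I'$ with parameters $1/2$ and $q$, and let $\tau,\tau'$ be the corresponding variances. Put $\bar a=(a-\varepsilon)^2$. Then $\tau_t\ge\tau'_t\ge(1-\bar a^t)/(1-\bar a)$ and

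$$\tau_{t+1}-\tau'_{t+1}\ge\bar a(\tau_t-\tau_t')+\varepsilon(I'_t-I_t)\frac{1-\bar a^t}{1-\bar a}.$$

Hence $\liminf_t\mathbb E(\tau_t-\tau'_t)\ge(q-\frac12)\varepsilon/(1-\bar a)^2$. Since $1-\bar a\le1/p+2\varepsilon\le2/p$, summing over the $n-1$ coordinates proves (11).

**Part 1.** For signs $\theta_k\in\{\pm1\}$, set $I_t=\mathbf 1\{\theta_k\zeta_{km}>0\}$ on block $k\ge1$. Assumption 2 holds.

Fix $\pi$ and draw the signs independently and uniformly. The value $\zeta_{km}$ is almost surely nonzero, and it is determined by the noise and $\theta_1,\dots,\theta_{k-1}$. So the switches are i.i.d. Bernoulli($1/2$) and independent of the entire noise sequence.

For every $\theta$ we have $\mathbb E[|x'_t|^2\mid\theta]\le(n-1)p$, and $\mathbb E[\zeta_t^2\mid\theta]\ge1$ for $t\ge1$. By the reverse Fatou lemma, some fixed $\theta$ has $J(\pi)\ge1+W(1/2)$.

An informed policy plays $u_{km-1}=\lambda\theta_k$ for $k\ge1$, and zero at all other times. Its cost is $1+2\lambda^2/m+W(\Phi(\lambda))$, where $\Phi$ is the standard normal distribution function. On $[0,1]$ we have $\Phi(\lambda)\ge\frac12+\frac\lambda3$. With $\lambda=\min\{1,m\delta J_0/96\}$, inequality (11) gives

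$$J(\pi)-J_\star\ge\frac{\lambda\delta J_0}{24}-\frac{2\lambda^2}m\ge\frac{\lambda\delta J_0}{48}.$$

This is the claim, since $J_0=\operatorname{tr}(P)$.

The informed policy uses no observations. So the same argument applies to LQG with $C=I$, $g=0$, $\sigma_v=1$, and $p=2$. Only the initial variance $\tau_0\le p$ and an additive constant in the cost change. In that example $\Gamma=\mathcal O(1)$ and $M_0=2n-1$, so the gap is at least a constant times $M_0\min\{\varepsilon,mM_0\varepsilon^2\}$.

**Part 2.** Use blocks of length one. For $t\ge1$ set $I_t=\mathbf 1\{\theta_t\operatorname{sign}(u_t)=1\}$, with $\operatorname{sign}(0)=1$. As before, some $\theta$ has $J(\pi)\ge1+W(1/2)$. The policy $u_t=\lambda\theta_t$ with $\lambda>0$ costs $1+2\lambda^2+W(1)$. Let $\lambda\to0$ and apply (11).

**Part 3.** Take $A=aI$ and $B=0\in\mathbb R^{n\times n}$, so that $P=pI$ and $J_0=np$. Let $f_t=\varepsilon\theta_tu_t$.

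Given $\pi$, the number $\mathbb E\,x_t^\top u_t$ depends only on $\theta_0,\dots,\theta_{t-1}$. Choose $\theta_t$ so that $\theta_t\,\mathbb E\,x_t^\top u_t\ge0$. (If a second moment is infinite, then $J(\pi)=\infty$ and we are done.) Then $\mathbb E|x_{t+1}|^2\ge a^2\mathbb E|x_t|^2+n$, so $J(\pi)\ge J_0$.

The informed policy $u_t=-\frac\delta2\theta_tx_t$ costs

$$\frac{n(1+\delta^2/4)}{1-(a-\varepsilon\delta/2)^2}\le J_0\,\frac{1+\delta^2/4}{1+\delta^2/2}\le J_0\Big(1-\frac{\delta^2}5\Big).\qquad∎$$

## Appendix B. Proofs for Misspecified LQG

### B.1 An approximate separation principle

Fix $T$. Put $\eta_{-1}=\xi_{-1}=\Sigma^{-1/2}x_0$, and stack $\eta=(\eta_{-1},\dots,\eta_{T-1})$ and $\nu=(\nu_0,\dots,\nu_{T-1})$. There are matrices $G,H$, depending only on the model and $T$, such that

$$(z_0,\dots,z_{T-1},P^{1/2}x_T)=G\eta+H\nu.$$

Let $V=\frac1T\mathbb E|G\eta+H\nu|^2$, and let $\widehat V$ be its value for the certainty equivalent controller.

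A superscript $\circ$ marks the nominal loop with $\eta=\xi$ and $\nu=0$. Then $V^\circ\to J_0$. The error $x_t^\circ-\hat x^\circ_t$ has covariance $\Sigma$ and is independent of $\hat x_t^\circ$, whose covariance increases with $t$. Hence $\mathbb E|s_t^\circ|^2\le M_0$ and $\mathbb E|\chi_t^\circ|^2\le2M_0$. By linearity,

$$\|s-s^\circ\|_T\le\gamma_s\|d\|_T+h\|\nu\|_T,\tag{12}$$

and the same inequality holds in $\ell_2$ on each sample path.

Consider a policy of finite cost. Since $A-LC$ is stable, $\hat x$ is a stable filter of $(u,y)$, so $\sup_T\|\nu\|_T<\infty$. Under the hypotheses of either theorem, $\varepsilon\gamma_s<1$ and $|d|\le\varepsilon(\sqrt{TM_0}+|s|)$ on each path. The pathwise form of (12) then gives $\sup_T(\|s\|_T+\|d\|_T)<\infty$. So Lemma 2 applies, with the same proof, and it suffices to bound $\widehat V-V$.

**Lemma 3.** *We have $\|G\|\le\gamma_z$. Moreover, every policy with finite $\|\nu\|_T$ and $\|d\|_T$ satisfies*

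$$\Big|V-\tfrac1T\mathbb E|G\eta|^2-\|\nu\|_T^2\Big|\le2\gamma_z\|d\|_T\|\nu\|_T.$$

*Proof.* To bound $G$, set $\nu=0$ and extend the input to all of $\mathbb Z$. Let $\bar A=A-LC$ and $\bar B=[\sigma_wI,\,-\sigma_vL]$. The error $e=x-\hat x$ obeys $e_{t+1}=\bar Ae_t+\bar B\eta_t$. The filter Riccati equation and the definition of $L$ give

$$\Sigma=\bar A\Sigma\bar A^\top+\bar B\bar B^\top,\qquad\bar A\Sigma C^\top=\sigma_v^2L.$$

At time $-j$, for $j\ge1$, apply the input $\bar B^\top(\bar A^\top)^{j-1}\Sigma^{-1}x_0$. By the first identity, these inputs have total energy $x_0^\top\Sigma^{-1}x_0=|\eta_{-1}|^2$, and they produce $e_{-j}=\Sigma(\bar A^\top)^j\Sigma^{-1}x_0$ for $j\ge0$. By the second, $y-C\hat x$ vanishes at negative times. The loop therefore reaches the state $(x_0,0)$ at time zero.

From time $T$ on, apply zero input. By (3), with $C^\top QC$ in place of $Q$, the remaining output energy is at least $x_T^\top Px_T$. Thus $|G\eta|\le\gamma_z|\eta|$. The last observation also shows that $Y\succeq\operatorname{diag}(P,0)$.

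If $\eta=0$, then $\hat x=x$ and $x_0=0$, so (3) gives $|H\nu|=|\nu|$. It remains to bound the cross term $\mathbb E\,\eta^\top G^\top H\nu$.

The dynamics of $e$ do not involve $\nu$. Hence $r_t=\Omega^{-1/2}(y_t-C\hat x_t)$ equals $U_t\eta$ for a fixed matrix $U_t$. When $\eta=\xi$ these are the normalized Kalman innovations, so the rows of the $U_t$ are orthonormal. By induction, a fixed policy makes $y_0,\dots,y_{t-1}$, $\hat x_t$, and $u_t$ functions of $r_0,\dots,r_{t-1}$. Thus $\nu_t=\psi_t(r_0,\dots,r_{t-1})$ for measurable maps $\psi_t$.

Let $Z_t$ be the block column of $G^\top H$ that multiplies $\nu_t$. When $d=0$, the classical separation theorem says that $\nu=0$ minimizes $V$, because both Riccati recursions start at their fixed points. Fix $j<t$ and a matrix $\Lambda$. Consider the policy with $\nu_t=\Lambda r_j$ and all other deviations zero. When $d=0$ it changes $TV$ by $2\operatorname{tr}(\Lambda U_jZ_t)+\|\Lambda\|_F^2$. This is nonnegative for all $\Lambda$, so $U_jZ_t=0$.

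We can now apply Proposition 2 to $a=G^\top H\nu$, which satisfies $|a|\le\gamma_z|\nu|$. Each $d_t$ is a function of $\xi_{-1},\dots,\xi_{t-1}$, so (10) gives $D\le\frac T2\|d\|_T^2$ for the law of $\eta$. Hence $|\mathbb E\,\eta^\top a|\le T\gamma_z\|d\|_T\|\nu\|_T$. ∎

### B.2 Proof of Theorem 5

Let $d^c$ be the residual along the certainty equivalent trajectory with the same noise. Assumption 3 and linearity of the nominal loop give

$$\|d^c\|_T\le\varepsilon\big(\sqrt{M_0}+\gamma_s\|d^c\|_T\big),\qquad\|d-d^c\|_T\le\varepsilon\big(\gamma_s\|d-d^c\|_T+h\|\nu\|_T\big).$$

Therefore $\|d^c\|_T\le\bar\varepsilon\sqrt{M_0}$ and $\|d-d^c\|_T\le\bar\varepsilon h\|\nu\|_T$. In particular,

$$\widehat V^{1/2}\le(V^\circ)^{1/2}+\gamma_z\bar\varepsilon\sqrt{M_0},$$

so $\widehat J<\infty$. Put $\kappa=\gamma_zh\bar\varepsilon$ and $\beta=\kappa\widehat V^{1/2}+\gamma_z\bar\varepsilon\sqrt{M_0}$. Expanding $G\eta=G(\xi+d^c)+G(d-d^c)$ in Lemma 3 yields

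$$(1-2\kappa)\|\nu\|_T^2-2\beta\|\nu\|_T\le V-\widehat V\le(1+\kappa)^2\|\nu\|_T^2+2\beta\|\nu\|_T.\tag{13}$$

If $\kappa\le5/12$, the left inequality gives $\widehat V-V\le\beta^2/(1-2\kappa)\le6\beta^2$. If $\kappa>5/12$, then $\widehat V-V\le\widehat V\le\beta^2/\kappa^2\le6\beta^2$. Finally,

$$\beta\le\gamma_z\bar\varepsilon\Big(h(V^\circ)^{1/2}+(1+\kappa)\sqrt{M_0}\Big).$$

Since $V^\circ\to J_0$, Lemma 2 completes the proof. ∎

To justify the third comment of Section 3, fix the model and use an observer gain $L'$ with $\|L'-L\|=O(\varepsilon)$. The difference $e'_t$ between its estimate and $\hat x_t$ obeys

$$e'_{t+1}=(A-L'C)e'_t+(L'-L)(y_t-C\hat x_t),$$

and $\nu_t=S^{1/2}Ke'_t$. The signal $y-C\hat x$ is a stable filter of $\eta$. So for small $\varepsilon$ we have $\|\nu\|_T\le O(\varepsilon)(1+\|d\|_T)$, uniformly in $T$. Since $\|d\|_T\le\bar\varepsilon(\sqrt{M_0}+h\|\nu\|_T)$, it follows that $\|\nu\|_T=O(\varepsilon)$. The right inequality in (13) then gives $V\le\widehat V+O(\varepsilon^2)$, and the proof of Lemma 2 applies to this controller as well.

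### B.3 Proof of Theorem 4

In this proof $\lesssim$ hides a universal constant times a universal power of $\Gamma$. We may assume $\varepsilon\le1$ and $\varepsilon\gamma_s\le1/2$. Put $\rho=\|\nu\|_T+\varepsilon\sqrt{M_0}$ and $\tilde s=s-s^\circ$. Assumption 2(a) and (12) give

$$\|d\|_T\lesssim\varepsilon\big(\sqrt{M_0}+\|\nu\|_T\big)\le\rho,\qquad\|\tilde s\|_T\lesssim\rho.\tag{14}$$

**The first order term.** For an input $\omega=(\omega_{-1},\dots,\omega_{T-1})$, let $\chi(\omega)$ and $s(\omega)$ be the signals of the nominal loop with $\eta=\omega$ and $\nu=0$. Write this loop as

$$\chi_{t+1}=\mathcal A\chi_t+\mathcal B\omega_t,\qquad z_t=\mathcal C\chi_t+\mathcal D\omega_t.$$

Let $Y_T=\operatorname{diag}(P,0)$ and $Y_t=\mathcal C^\top\mathcal C+\mathcal A^\top Y_{t+1}\mathcal A$. By induction, $0\preceq Y_t\preceq Y$. Telescoping gives

$$|G\omega|^2=\chi_0^\top Y_0\chi_0+\sum_{t<T}\big(2\omega_t^\top F_t\chi_t+\omega_t^\top E_t\omega_t\big),$$

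where $F_t=\mathcal D^\top\mathcal C+\mathcal B^\top Y_{t+1}\mathcal A$ and $E_t=\mathcal D^\top\mathcal D+\mathcal B^\top Y_{t+1}\mathcal B$. The matrix $E_t$ is a diagonal block of $G^\top G$, so $\|E_t\|\le\gamma_z^2$. By Cauchy–Schwarz, $\|F_t\|^2\le\|E_t\|\|Y_t\|\lesssim1$.

Since $\xi_t$ is independent of $(\chi_t(\eta),d_t)$,

$$\tfrac1T\mathbb E|G\eta|^2=V^\circ+\overline{\mathbb E}\big[2d_t^\top F_t\chi_t(\eta)+d_t^\top E_td_t\big].$$

Also $\|\chi(\eta)-\chi^\circ\|_T\le\gamma_\chi\|d\|_T$. Lemma 3 and (14) therefore give

$$\big|V-V^\circ-\|\nu\|_T^2-2\,\overline{\mathbb E}\,d_t^\top F_t\chi_t^\circ\big|\lesssim\varepsilon\big(\sqrt{M_0}+\rho\big)\rho.\tag{15}$$

**The slow rate.** By (14), (15), and Cauchy–Schwarz,

$$\big|V-V^\circ-\|\nu\|_T^2\big|\lesssim\varepsilon\big(M_0+\|\nu\|_T^2\big).$$

If $c$ is large enough, the coefficient of $\|\nu\|_T^2$ on the right, including the hidden factor, is at most one. Applying the bound to the competitor and to $\nu=0$ shows that $\widehat J<\infty$ and $\widehat V-V\lesssim\varepsilon M_0$.

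**Moving the state error into the noise.** Fix $t<T$. Let $\bar x_j=\tilde x_j$ for $\max\{t-m+1,0\}\le j\le t$, and $\bar x_j=0$ otherwise. Note that $\bar x_0=0$. Define $\xi^{(t)}=\xi+a$, where $a_{-1}=0$ and

$$a_j=\Big(\frac{\bar x_{j+1}-A\bar x_j}{\sigma_w},\;-\frac{C\bar x_j}{\sigma_v}\Big),\qquad0\le j<T.$$

The first component moves the state by $\bar x$, and the second hides this motion from the sensor. By induction, the nominal loop driven by $\xi^{(t)}$ has plant state $x^\circ+\bar x$, and it has the same $y$, $\hat x$, and $u$ as when driven by $\xi$.

The vector $\tilde x_{j+1}=A\tilde x_j+B\tilde u_j+f_j$ is a function of $\xi_{-1},\dots,\xi_{j-1}$. Hence so is $a_j$. By (10), the relative entropy $D_t$ of the law of $\xi^{(t)}$ with respect to that of $\xi$ satisfies

$$D_t\lesssim\sum_j\mathbb E|\bar x_j|^2,\qquad\text{so}\qquad\frac1T\sum_{t<T}D_t\lesssim m\rho^2.$$

Define $\phi_t(\omega)=2\,d_t(s(\omega))^\top F_t\chi_t(\omega)$. This function does not depend on the policy. Because $d_t$ has memory $m$,

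$$\phi_t(\xi^{(t)})=2\,d_t(x,u^\circ)^\top F_t\big(\chi_t^\circ+(\tilde x_t,0)\big).$$

Assumption 2(b) gives $\|d-d(x,u^\circ)\|_T\le\varepsilon\|\tilde u\|_T\lesssim\varepsilon\rho$. With (14), this implies

$$\Big|\overline{\mathbb E}\big[2d_t^\top F_t\chi_t^\circ-\phi_t(\xi^{(t)})\big]\Big|\lesssim\varepsilon\big(\sqrt{M_0}+\rho\big)\rho.\tag{16}$$

By Assumption 2(a), $|\phi_t|\lesssim\varepsilon(M_0+q_t)$, where $q_t(\omega)=|\chi_t(\omega)|^2+\sum_j\alpha_j|s_{t-j}(\omega)|^2$. We have $\mathbb E\,q_t(\xi)\le3M_0$. Proposition 1, averaged over $t$, gives

$$\Big|\overline{\mathbb E}\big[\phi_t(\xi^{(t)})-\phi_t(\xi)\big]\Big|\lesssim\varepsilon M_0\big(\sqrt m\,\rho+m\rho^2\big).\tag{17}$$

**The fast rate.** Put $N=1+mM_0$ and $V_1=V^\circ+\overline{\mathbb E}\,\phi_t(\xi)$, which does not depend on the policy. Adding (15), (16), and (17), we get

$$\big|V-V_1-\|\nu\|_T^2\big|\le c_2\big(\varepsilon\sqrt{NM_0}\,\rho+\varepsilon N\rho^2\big),\qquad c_2\lesssim1.$$

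If $c_2\varepsilon N\le1/4$, the right side is at most $\|\nu\|_T^2+(1+c_2^2)NM_0\varepsilon^2$. Applying this to the competitor and to $\nu=0$ gives $\widehat V-V\lesssim NM_0\varepsilon^2$. If $c_2\varepsilon N>1/4$, the slow rate gives the same bound.

Finally, $M_0\ge\sigma_w^2\ge\Gamma^{-2}$, so $N\lesssim mM_0$. The two rates and Lemma 2 prove the theorem. ∎
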